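# Contrastive Learning with Wide Networks Reaches the Kernel Optimum in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contrastive self-supervised learning (SSL) usually assume that a non-convex loss has been minimised. Kernel SSL models are widely used as proxies for wide neural networks, but it has been open whether training a network finds the kernel solution. We prove that it does. Plain stochastic gradient descent (SGD) on a randomly initialised ReLU network of fixed depth reaches the global optimum of spectral kernel SSL with the neural tangent kernel. The width, the number of samples and the running time are polynomial. The result holds for every embedding dimension and every distribution of positive pairs whose marginal is not concentrated on a set of very low dimension. We prove a corresponding result for the InfoNCE loss with large embedding dimension. Without regularisation, the trained network approaches the optimal spectral loss over all square-integrable embeddings, which gives end-to-end downstream guarantees. The main idea is that training cannot erase the roughness of the initial network, and that this roughness gives SGD noise in every direction of negative curvature.

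## 1 Introduction

Contrastive learning embeds data so that related inputs are close and unrelated inputs are far apart. Its theory explains why an embedding with nearly minimal loss is useful for prediction (Arora et al. 2019a; HaoChen et al. 2021). It says much less about whether training a network produces such an embedding.

**Kernel SSL and wide networks.** Esser, Fleissner and Ghoshdastidar (2023) formulate contrastive learning in a reproducing kernel Hilbert space (RKHS). They ask whether kernel SSL is equivalent to SSL with infinitely wide networks, and conjecture a positive answer for their contrastive models with the neural tangent kernel (NTK). For regression, this equivalence is a basic result (Jacot, Gabriel and Hongler 2018; Arora et al. 2019b).

**The optimisation problem.** In regression, linearising the network makes the objective convex. A contrastive objective remains non-convex after linearisation. Its saddle points include collapsed embeddings and embeddings built from the wrong eigenfunctions. Gradient descent can need exponential time to pass a sequence of saddles (Du et al. 2017), whereas standard arguments control the linearisation at polynomial width only for polynomial time. Sampling noise is not an immediate remedy. In a kernel model with a collapsed coordinate, the noise is exactly zero in the directions that would restore it.

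**Contributions.** We analyse SGD with a constant step size and no injected noise.

1. *Gradient Noise.* Gaussian initialisation gives the sampling noise inverse-polynomial variance in every direction of negative curvature, uniformly over the models that training can reach (Theorem 1). Consequently, most iterates are second-order stationary (Theorem 2).
2. *Equivalence with Kernel SSL.* For the spectral loss, the last iterate approximates a global solution of kernel SSL (Theorem 3). This proves the conjecture for the population version of that model. For InfoNCE in dimension $h$, it competes with kernel models of every dimension, up to an $O(1/h)$ term (Theorem 4).
3. *Generalisation.* With no regulariser, SGD approaches the optimal population spectral loss (Theorem 5). Given an eigengap, it therefore learns the leading eigenfunctions of the augmentation (Corollary 1).

To our knowledge, these are the first polynomial-time global guarantees for the population contrastive loss of deep networks under general augmentations.

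**Related Work.** The closest works treat two-layer networks on a fixed sample. Anil, Esser and Ghoshdastidar (2024) show that, under cosine losses, the NTK at width $m$ is nearly constant for $m^{1/6}$ steps. They do not show that training converges in that time. Fleissner, Anil and Ghoshdastidar (2025) prove constancy until convergence for Barlow Twins, assuming an initial loss below one. For deep networks, Wen (2020) finds approximate stationary points, and Merad et al. (2020) control the training error on separated samples. Wen and Li (2021) treat sparse coding data. Simon et al. (2023) and Cabannes et al. (2023) work within linearised or kernel models.

Saddle escape is usually obtained by adding noise (Jin et al. 2017) or by assuming that the sampling noise is suitable. Theorem 1 proves a form of the correlated negative curvature assumption of Daneshmand et al. (2018), who verify it for learning half-spaces. Our escape proof uses the idea of comparing two trajectories from Jin et al. (2017). Our landscape lemmas are quantitative versions of ideas of Baldi and Hornik (1989) and Burer and Monteiro (2003).

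**Notation.** The number of hidden layers $L\ge2$ is fixed. Constants $C,c>0$ depend only on $L$ and may change between occurrences. We write $\mathrm{poly}(a_1,\dots,a_j)$ for $(2a_1\cdots a_j)^C$. Norms of matrices are Frobenius or Hilbert–Schmidt norms unless marked otherwise.

Let $k$ be the NTK of the network below, with $k(x,x)=L+1$ and feature map $\phi$ into $\mathcal H$. For $W\in\mathcal H^h$, put $f_W(x)=W^\top\phi(x)\in\mathbb R^h$, so that $\|f_W\|_\infty\le C\|W\|$. We enlarge $\mathcal H$ by an infinite-dimensional summand orthogonal to every $\phi(x)$. This changes neither the functions $f_W$ nor the solutions of kernel SSL.

## 2 Networks and Their Gradient Noise

A training example is a tuple $\omega=(x,x^+,x_1^-,\dots,x_q^-)$ of unit vectors in $\mathbb R^d$, each with law $\mu$. The joint law of the positive pair $(x,x^+)$ is arbitrary. The negatives are independent of each other and of this pair.

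For an embedding $f$, write $f(\omega)=y=(y_0,y_+,y_1,\dots,y_q)$. The similarities are $s_+=y_0^\top y_+$ and $s_j=y_0^\top y_j$. We study the spectral loss, with $q=1$, and the InfoNCE loss:
$$
\ell^{\rm Sp}(y)=-2s_++s_1^2,\qquad
\ell^{\rm NCE}(y)=\log\Big(1+\sum_{j=1}^q e^{s_j-s_+}\Big).
$$
The population loss is $\mathcal L(f)=\mathbb E\,\ell(f(\omega))$. One assumption is in force throughout.

**Assumption 1 (Spread).** There is $D\ge1$ such that independent $x,x'\sim\mu$ satisfy $\mathbb P(|x^\top x'|\ge1-s)\le Ds^5$ for all $s\in(0,1]$.

Informally, $\mu$ has intrinsic dimension at least ten.

**Remark 1 (Noise augmentation).** Let $d\ge11$ and obtain $x$ by normalising $\bar x+\varsigma z$, where $\|\bar x\|\le1$ and $z$ is an independent standard Gaussian. Then Assumption 1 holds with $D=C(1+1/\varsigma)^{10}$, whatever the law of $\bar x$. To see this, condition on $x'$, $\bar x$ and $w=(\bar x+\varsigma z)^\top x'$. For $s\le1/4$, the event confines ten independent coordinates of $\varsigma z$ to intervals of length $4\sqrt s|w|$.

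**Definition 1 (Network and Training).** Put $a^0(x)=x$ and
$$
a^l(x)=\sqrt{2/m}\;\mathrm{relu}\big(\theta^la^{l-1}(x)\big)\in\mathbb R^m\quad(l\le L),
\qquad g_\theta(x)=\sigma\,\theta^{L+1}a^L(x)\in\mathbb R^h.
$$
The initial weights $\theta_0$ are independent standard Gaussians, and $\sigma\in(0,1]$. All layers are trained on independent examples by
$$
\theta_{t+1}=\theta_t-\frac{\eta}{\sigma^2}\nabla_\theta\Big[\ell(g_\theta(\omega_t))+\lambda\sigma^2\|\theta-\theta_0\|^2\Big]_{\theta=\theta_t},
$$
where $\lambda\in[0,1]$ and $\mathrm{relu}'(0)=0$. Write $g_0=g_{\theta_0}$ and $\hat g=g_{\theta_n}$.

The small multiplier $\sigma$ also appears in the regression equivalence of Arora et al. (2019b). The penalty is the network version of the RKHS norm.

A *schedule* is a choice of $(\sigma,\eta,n,m_0)$. It is *polynomial* in given quantities if it depends only on them and $1/\sigma,1/\eta,n,m_0$ are polynomially bounded in them. Every statement about a schedule holds for all widths $m\ge m_0$.

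The linearised objective and its gradient variance in direction $U$ are
$$
\mathcal J(W)=\mathcal L(g_0+f_W)+\lambda\|W\|^2,\qquad
V(W,U)=\operatorname{Var}_\omega\big\langle\nabla\ell\big((g_0+f_W)(\omega)\big),f_U(\omega)\big\rangle.
$$
The offset $g_0$ is essential. If it were zero, then $We=0$ for some $e\in\mathbb R^h$ would give $V(W,ue^\top)=0$ for all $u\in\mathcal H$.

**Theorem 1 (Noise in Every Direction of Negative Curvature).** *Consider either loss. Let $A\ge\max\{2,d,h,q,D,1/\sigma\}$ and $m\ge A^C$. With probability at least $1-1/A$ over $\theta_0$, the following holds provided $\|g_0\|_\infty\le1$. For all $\|W\|\le A$ and $\|U\|=1$,*
$$
\nabla^2\mathcal J(W)[U,U]\le-1/A\quad\Longrightarrow\quad V(W,U)\ge A^{-C}.
$$

On $N$ random inputs, $g_0$ contains nearly independent Gaussian components of size about $\sigma N^{-1/6}$. A function of bounded RKHS norm has correlation only $O(N^{-1/2})$ with independent noise, so it cannot cancel them. Hence $g_0+f_W$ behaves as if its output on each negative sample had been freshly perturbed.

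Call $W$ *$\beta$-stationary* if $\|\nabla\mathcal J(W)\|\le1/\beta$ and $\nabla^2\mathcal J(W)\succeq-I/\beta$.

**Theorem 2 (Second-Order Stationarity).** *For the spectral loss, let $\lambda\in[0,1]$ and $\beta\ge\mathrm{poly}(d,h,D)$. For InfoNCE, let $\lambda\in(0,1]$ and $\beta\ge\mathrm{poly}(d,h,q,D,1/\lambda)$. There is a schedule polynomial in $\beta$ such that, with probability at least $1-3/\beta$, we have $\|g_0\|_\infty\le1/\beta$ and there are $W_0=0,W_1,\dots,W_n\in\mathcal H^h$ with these properties.*

- *(a) Both $\|\hat g-g_0-f_{W_n}\|_{L^2(\mu)}$ and $|\mathcal L(\hat g)-\mathcal L(g_0+f_{W_n})|$ are at most $1/\beta$.*
- *(b) $\mathcal J(W_t)\le\mathcal J(W_s)+1/\beta$ whenever $s\le t\le n$.*
- *(c) $W_t$ is $\beta$-stationary for all but $n/\beta$ indices $t<n$.*
- *(d) $\frac1n\sum_{t<n}\langle W_t,\nabla\mathcal J(W_t)\rangle\le1/\beta$.*

The noise bound in Theorem 1 weakens as the iterates travel further. The proof therefore needs an escape time that, in units of $1/\eta$ steps, depends only logarithmically on the noise level. Appendix C provides this.

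## 3 Contrastive Learning with Wide Networks

**Definition 2 (Kernel SSL).** For $\lambda>0$, kernel SSL minimises
$$
\Phi_\lambda(W)=\mathcal L(f_W)+\lambda\|W\|^2\qquad\text{over }W\in\mathcal H^h.
$$
Its *solutions* are the embeddings $f_W$ at global minimisers.

### 3.1 Spectral Contrastive Loss

For $\ell^{\rm Sp}$, this is the population version of Definition 2 of Esser, Fleissner and Ghoshdastidar (2023).

**Theorem 3 (Equivalence with Spectral Kernel SSL).** *Let $h\ge1$ and $\lambda,\epsilon,\delta\in(0,1]$. There is a schedule polynomial in $d,h,D,1/\lambda,1/\epsilon,1/\delta$ such that, with probability at least $1-\delta$, some $W\in\mathcal H^h$ satisfies*
$$
\|\hat g-f_W\|_{L^2(\mu)}\le\epsilon,\qquad \Phi_\lambda(W)\le\min\Phi_\lambda+\epsilon.
$$
*As $\epsilon,\delta\to0$, the $L^2(\mu)$ distance from $\hat g$ to the set of kernel SSL solutions tends to zero in probability.*

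No eigengap is needed, and no relation between the kernel and the augmentation is assumed.

### 3.2 InfoNCE Loss

Let $\Phi_\lambda^\infty$ be the infimum of the kernel objective over models of *all* finite embedding dimensions.

**Theorem 4 (Global Optimality for InfoNCE).** *Let $\lambda,\epsilon,\delta\in(0,1]$. There is a schedule polynomial in $d,h,q,D,1/\lambda,1/\epsilon,1/\delta$ such that, with probability at least $1-\delta$, some $W\in\mathcal H^h$ satisfies $\|\hat g-f_W\|_{L^2(\mu)}\le\epsilon$ and*
$$
\max\{\mathcal L(\hat g),\Phi_\lambda(W)\}\le\Phi^\infty_\lambda+\epsilon+\frac{C\log^2(q+1)}{\lambda^2h}.
$$

The RKHS is dense in $L^2(\mu)$ (Appendix A), and $\mathcal L$ is continuous in $L^2$. Thus, as $\lambda,\epsilon,\delta\to0$ with $\lambda^2h\to\infty$, the loss $\mathcal L(\hat g)$ converges in probability to its infimum over square-integrable embeddings of all finite dimensions.

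## 4 Generalisation Error Bounds

This section concerns the spectral loss with $\lambda=0$.

### 4.1 Error Bound for the Representation

Let $\mathcal L^*$ be the infimum of $\mathcal L$ over $L^2(\mu;\mathbb R^h)$. Define the approximation error
$$
\mathrm{app}(R)=\min_{\|W\|\le R}\mathcal L(f_W)-\mathcal L^*.
$$

**Theorem 5 (Error Bound without Regularisation).** *Let $R\ge1$ and $\epsilon,\delta\in(0,1]$. There is a schedule polynomial in $d,h,D,R,1/\epsilon,1/\delta$ such that, with probability at least $1-\delta$,*
$$
\mathcal L(\hat g)-\mathcal L^*\le\mathcal E:=\epsilon+Ch^2\,\mathrm{app}(R)^{1/4}.
$$

By density, $\mathrm{app}(R)\to0$. SGD is therefore consistent for every pair distribution satisfying Assumption 1. Its rate is polynomial whenever $\mathrm{app}(R)$ decays polynomially, in particular when an optimal embedding lies in the RKHS.

### 4.2 Error Bound for Downstream Tasks

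Let $T$ be the self-adjoint contraction on $L^2(\mu)$ with $\langle u,Tu\rangle=\mathbb E\,u(x)u(x^+)$. It is positive semidefinite when $x,x^+$ are conditionally i.i.d. augmentations of one input.

**Corollary 1 (Eigenfunctions and Linear Probes).** *Suppose $T$ is compact and positive semidefinite, with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$, orthonormal eigenfunctions $\psi_j$, and $\alpha_h>\alpha_{h+1}$. On the event of Theorem 5,*
$$
\mathbb E_{(x,x')\sim\mu\otimes\mu}\Big(\hat g(x)^\top\hat g(x')-\sum_{j\le h}\alpha_j\psi_j(x)\psi_j(x')\Big)^2\le\frac{\alpha_h\mathcal E}{\alpha_h-\alpha_{h+1}}.
$$
*Moreover, every target $F$ with $\|F\|_{L^2(\mu)}\le1$ satisfies*
$$
\min_{w\in\mathbb R^h}\|F-w^\top\hat g\|^2_{L^2(\mu)}\le\frac{\mathbb E(F(x)-F(x^+))^2}{1-\alpha_{h+1}}+\frac{2\mathcal E}{\alpha_h(\alpha_h-\alpha_{h+1})}.
$$

HaoChen et al. (2021) prove bounds of this type for minimisers of the loss. Here the bound holds for the network that SGD returns.

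## 5 Discussion and Outlook

**Size of the bounds.** The polynomials have very large degree, and the constants grow exponentially with depth. The results concern one-pass SGD in the kernel regime. They do not predict practical costs or describe feature learning.

**Other models.** We use dot-product similarities. Cosine similarity, and InfoNCE in small dimension, are not covered. The equivalence question also remains open for the orthonormality-constrained model and the Kernel Autoencoder of Esser, Fleissner and Ghoshdastidar (2023).

**The role of initialisation.** NTK analyses often cancel the initial output by symmetrising the network. For our losses this would stop training, since $\nabla\ell(0)=0$. Theorem 1 shows that the initial output also matters long after the first step.

# Appendix

The proofs are arranged as follows.

- A. Kernel Approximation
- B. Gradient Noise (Theorem 1)
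- C. Escaping Saddle Points (Theorem 2)
- D. Global Optimality (Theorems 3 and 4)
- E. Generalisation Error Bounds (Theorem 5 and Corollary 1)

## A Kernel Approximation

Let $\kappa(u)=\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big)/\pi$, and write its $L$-fold composition as $\kappa^{\circ L}(u)=\sum_jc_ju^j$.

We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(u)=1/(\pi\sqrt{1-u^2})$. Hence the coefficients of $\kappa$ are non-negative, and the one of even degree $j\ge2$ is at least $cj^{-5/2}$. Coefficientwise, $\kappa^{\circ L}\ge2^{1-L}\kappa$, and $\kappa^{\circ L}$ also dominates a positive multiple of the square $\kappa(u)^2$. Therefore
$$
c_j>0\ \text{ for all }j,\qquad\sum_jc_j=1,\qquad\sum_{j\ge j_0}c_j\ge c\,j_0^{-3/2}\quad(j_0\ge1).\tag{1}
$$
The NTK is $\kappa^{\circ L}(x^\top x')$ plus a positive semidefinite kernel. Its RKHS thus contains all polynomials and is dense in $L^2(\mu)$.

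Put $v=\sigma(\theta-\theta_0)$. Let $g^v$ be the corresponding network and $J_v(x)=\nabla_vg^v(x)$ its Jacobian. This is also the Jacobian in $\theta$ of the network without the factor $\sigma$. Definition 1 is SGD with step size $\eta$ on $\ell(g^v(\omega))+\lambda\|v\|^2$.

We use two published concentration results (Daniely, Frostig and Singer 2016; Arora et al. 2019b, Theorem 3.1). For fixed unit $x,x'$ and a fixed output $j$, with probability at least $1-C/m$ at initialisation,
$$
\max_{l\le L}\big|a^l(x)^\top a^l(x')-\kappa^{\circ l}(x^\top x')\big|\le Cm^{-1/5},\qquad
\big|(J_0(x)J_0(x')^\top)_{jj}-k(x,x')\big|\le Cm^{-1/5}.\tag{2}
$$

**Lemma 1.** *Let $\rho\ge1$, $\epsilon_0,\delta\in(0,1]$ and $m\ge\mathrm{poly}(d,h,\rho,1/\sigma,1/\epsilon_0,1/\delta)$. With probability at least $1-\delta$, we have $\|g_0\|_\infty\le C\sigma h\sqrt d/\delta$, and there is a linear isometry $\iota$ from parameter space into $\mathcal H^h$ such that, for all $\|v\|\le\rho$ and $\|U\|=1$,*
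$$
\sup_x\|J_v(x)\|_{\rm op}\le C,\qquad\|J_v\iota^*U-f_U\|_{L^2}\le\epsilon_0,\qquad\|g^v-g_0-f_{\iota v}\|_{L^2}\le\epsilon_0.
$$

*Proof.* The event $\mathcal G$ that all initial weight matrices have operator norm at most $3\sqrt m$ fails with probability at most $(L+1)e^{-m/2}$. When the hidden layers satisfy this bound, $a^L$ is $C$-Lipschitz and vanishes at zero. The Sudakov–Fernique inequality, applied to the last layer, gives $\mathbb E[1_{\mathcal G}\|g_0\|_\infty]\le C\sigma h\sqrt d$.

*Stability of the Jacobian.* We count sign changes, following Allen-Zhu, Li and Song (2019). Put $\varrho=\rho/\sigma\le\sqrt m$. Let $z^l=\theta^la^{l-1}$, and let $\mathsf D^l$ be the diagonal matrix with entries $1\{z_i^l>0\}$. The derivative of output $j$ in layer $l$ is $b^l(a^{l-1})^\top$, where
$$
b^{L+1}=e_j,\qquad b^l=\mathsf D^lw^l,\qquad w^l=\sqrt{2/m}\,(\theta^{l+1})^\top b^{l+1}.
$$
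A subscript $0$ denotes initialisation. On $\mathcal G$, induction over the layers gives, for all $x$ and $\|v\|\le\rho$,
$$
\|a^l\|,\ \|b^l\|,\ \|J_v(x)\|_{\rm op}\le C,\qquad\|z^l-z_0^l\|\le C\varrho,\qquad\|a^l-a_0^l\|\le C\varrho/\sqrt m.
$$

Fix $x$. Outside an event of probability $C/m$, two further bounds hold.

- At most $Cm^{2/3}$ entries of $z_0^l$ have modulus below $m^{-1/3}$. This follows from (2) and a Chernoff bound.
- For all outputs, $\|w_0^l\|_\infty\le C\sqrt{\log m/m}$. Given the hidden layers, its entries are centred Gaussians of variance at most $C/m$.

At most $C\varrho^2m^{2/3}$ signs can then change in each layer. Consequently
$$
\|b^l-b_0^l\|\le\|w^l-w_0^l\|+\|(\mathsf D^l-\mathsf D_0^l)w_0^l\|\le C\|b^{l+1}-b_0^{l+1}\|+C\varrho m^{-1/7}.
$$
Thus $\Delta(x)=\sup_{\|v\|\le\rho}\|J_v(x)-J_0(x)\|_{\rm op}$ satisfies $\mathbb E[1_{\mathcal G}\|\Delta\|_{L^2}^2]\le Ch\varrho^2m^{-2/7}$. Integration along a segment gives $\|g^v(x)-g_0(x)-J_0(x)v\|\le\rho\Delta(x)$.

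*Comparison with the NTK.* Regard $J_0$ and $\Gamma:W\mapsto f_W$ as operators into $L^2(\mu;\mathbb R^h)$. Put $\hat K=J_0J_0^*$ and $K=\Gamma\Gamma^*$.

An off-diagonal entry of $J_0(x)J_0(x')^\top$ has the form $m^{-1}z^\top Sz'$. Here $z,z'$ are distinct rows of the last layer, and $S$ depends only on the hidden layers, with $\|S\|_{\rm op}\le C$ when they satisfy the bound in $\mathcal G$. Its second moment is then at most $C/m$. With (2), this gives $\mathbb E[1_{\mathcal G}\|\hat K-K\|^2]\le Ch^2m^{-2/5}$.

Take polar decompositions $J_0=\hat K^{1/2}Q$ and $\Gamma=K^{1/2}P$. The unused summand of $\mathcal H$ lets us choose $P$ with $PP^*=I$ and infinite-dimensional kernel. Define $\iota=P^*Q$ on $(\ker Q)^\perp$, and let $\iota$ map $\ker Q$ isometrically into $\ker P$. Then $\iota$ is an isometry and $J_0\iota^*=\hat K^{1/2}P$. Hence
$$
\|J_0\iota^*-\Gamma\|_{\rm op}\le\|\hat K^{1/2}-K^{1/2}\|_{\rm op}\le\|\hat K-K\|_{\rm op}^{1/2}.
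$$
Since $J_0v=J_0\iota^*(\iota v)$, Markov's inequality completes the proof. ∎

## B Gradient Noise

Throughout this section, $y+\tau\xi$ denotes the tuple $y$ with $y_1$ replaced by $y_1+\tau\xi$, where $\xi\sim\mathcal N(0,I_h)$.

### B.1 Roughness of the Initial Network

The next lemma transfers inequalities that hold under Gaussian smoothing to every reachable model.

**Lemma 2.** *Let $A\ge\max\{2,d,h,q,D,1/\sigma\}$ and $m\ge A^C$. There is a deterministic $\tau\in[A^{-C},1/A]$ with the following property. Let $\Psi(y,u,b)\in[-1,1]$ be an $A\tau^{-3}$-Lipschitz function of two tuples and a real number, and suppose*
$$
\mathbb E_\xi\Psi(y+\tau\xi,u,b)\ge0\qquad\text{for all }y,u,b.
$$
*Then, with probability at least $1-1/A$ over $\theta_0$,*
$$
\mathbb E_\omega\Psi\big((g_0+f_W)(\omega),f_U(\omega),b\big)\ge-1/A\qquad\text{for all }\|W\|,\|U\|,|b|\le A.
$$

*Proof.* Let $N=\lceil A^{C_1}\rceil$ for a large constant $C_1$, and put
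$$
s=N^{-0.21},\qquad j_0=N^{0.22},\qquad\tau=c\,\sigma N^{-0.165}.
$$
By (1), we can choose $c$ so that $\tau^2\le\sigma^2\sum_{j\ge j_0}c_j$.

Draw auxiliary tuples $\omega_1,\dots,\omega_N$, independent of $\theta_0$. They contain $N'=(q+2)N$ points. Call $i$ *isolated* if the first negative of $\omega_i$ has absolute inner product below $1-s$ with every other point. That negative is independent of all the others. By Assumption 1, each $i$ fails to be isolated with probability at most $N'Ds^5\le3A^2N^{-0.05}$.

*Step 1: independent Gaussian components.* Let $G$ be the Gram matrix of the $N'$ points, and let $\Pi$ be the coordinate projection onto the isolated first negatives. We use entrywise powers $G^{\odot j}$, as in Oymak and Soltanolkotabi (2020).

Set to zero the off-diagonal entries of $G^{\odot j}$ in the isolated rows and columns. The result is block diagonal, with an identity block and a positive semidefinite block. Each changed entry had modulus at most $e^{-sj}$. Therefore
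$$
G^{\odot j}\succeq\Pi-N'e^{-sj}I.
$$
Let $\hat\Sigma$ be the Gram matrix of the initial features $a^L$ at these points. By (2), it is within $CN'm^{-1/5}$ of $\sum_jc_jG^{\odot j}$ in operator norm, with probability at least $1-CN'^2/m$. Drop the terms $j<j_0$ and use $sj_0=N^{0.01}$. For $m\ge N^C$, we obtain with probability at least $1-1/N$ that
$$
\sigma^2\hat\Sigma+N^{-1}I\succeq\tau^2\Pi.\tag{3}
$$

Condition on the auxiliary tuples and the hidden layers. The $h$ coordinates of $g_0$ on these points are independent centred Gaussian vectors with covariance $\sigma^2\hat\Sigma$. Obtain $Y_i$ by adding independent $\mathcal N(0,1/N)$ noise to each entry of $g_0(\omega_i)$. Under (3), the family $(Y_i)$ has the law of
$$
\big(\bar Y_i+1\{i\text{ isolated}\}\,\tau\xi_i\big)_{i\le N},\tag{4}
$$
where the $\xi_i$ are independent of each other and of $(\bar Y_i)$.

*Step 2: uniformity over models.* Maurer (2016, Corollary 4) proves that, for $\Lambda$-Lipschitz real functions $\psi_i$, vector-valued maps $F_i$ and independent Rademacher signs,
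$$
\mathbb E\sup_\pi\sum_i\varepsilon_i\psi_i(F_i(\pi))\le\sqrt2\Lambda\,\mathbb E\sup_\pi\sum_{i,j}\varepsilon_{ij}F_{ij}(\pi).
$$
Take $\pi=(W,U,b)$ in the stated set and $F_i(\pi)=(f_W(\omega_i),f_U(\omega_i),b)$. Each $F_{ij}$ is a linear functional of norm at most $C$. By Cauchy–Schwarz, the last expectation is at most $CA\sqrt{qhN}$.

Write $\Psi_\pi(y,\omega)=\Psi(y+f_W(\omega),f_U(\omega),b)$. Centre at $\pi=0$ and apply symmetrisation to both signs. For any independent pairs $(y^i,\omega^i)$, not necessarily identically distributed, this gives
$$
\mathbb E\sup_\pi\Big|\frac1N\sum_i\big(\Psi_\pi(y^i,\omega^i)-\mathbb E\Psi_\pi(y^i,\omega^i)\big)\Big|\le A^C\tau^{-3}N^{-1/2}.\tag{5}
$$

We now make three replacements, each uniform in $\pi$.

1. Replace $\mathbb E_\omega\Psi_\pi(g_0(\omega),\omega)$ by the average over the auxiliary tuples. Use (5) conditionally on $\theta_0$.
2. Replace $g_0(\omega_i)$ by $Y_i$. The Lipschitz bound gives an expected error of at most $A^C\tau^{-3}N^{-1/2}$.
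3. Under (3), use the representation (4) and replace the average by its expectation over the $\xi_i$. Use (5) conditionally on everything else.

In the resulting average, isolated indices contribute at least $0$ and the others at least $-1$. Hence
$$
\mathbb E\Big(-\inf_\pi\mathbb E_\omega\Psi_\pi(g_0(\omega),\omega)\Big)_+\le A^C\big(\tau^{-3}N^{-1/2}+N^{-0.05}\big)\le A^{C}N^{-0.005}.
$$
The exponents $C$ here do not depend on $C_1$. Choose $C_1$ so that the bound is at most $A^{-2}$ and $\tau\le1/A$. Markov's inequality finishes the proof. ∎

### B.2 Gradients under Gaussian Smoothing

Put $Z(y,u,b)=\langle\nabla\ell(y),u\rangle-b$. For InfoNCE, let $p_j=e^{s_j}/(e^{s_+}+\sum_ie^{s_i})$ and $p(y)=p_1$. For the spectral loss, let $p(y)=1$.

**Lemma 3.** *If $\tau\|y_0\|\le1$, then $\mathbb E_\xi\,p(y+\tau\xi)\le3p(y)$, and for all $u,b$,*
$$
\mathbb P_\xi\Big(|Z(y+\tau\xi,u,b)|\ge c\,\tau^2p(y)\|y_0\|\|u_0\|\Big)\ge\frac1{20}.
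$$

*Proof.* We have $|\log p(y+\tau\xi)-\log p(y)|\le\tau|y_0^\top\xi|$, which gives the first claim.

For the second, we may assume $y_0,u_0\neq0$. Let $e$ be a unit vector bisecting the smaller angle between the lines through $y_0$ and $u_0$. Put $\alpha=\tau y_0^\top e$ and $\gamma=\tau u_0^\top e$. Then $|\alpha|\le1$ and $|\alpha\gamma|\ge\tau^2\|y_0\|\|u_0\|/2$.

Write $\xi=ze+\xi^\perp$ and condition on $\xi^\perp$. Let a dot denote differentiation in direction $u$. Among the similarities and their derivatives, only $s_1$ and $\dot s_1=u_0^\top y_1+y_0^\top u_1$ depend on $z$. They are affine in $z$, with slopes $\alpha$ and $\gamma$. Let $\varphi(z)$ be the value of $Z/p$ at the perturbed tuple.

For the spectral loss, $\varphi=2s_1\dot s_1+\text{const}$, so
$$
\varphi(z+1)-2\varphi(z)+\varphi(z-1)=4\alpha\gamma.
$$
For InfoNCE, $Z=\sum_jp_j(\dot s_j-\dot s_+)-b$. Thus $\varphi(z)=\gamma z+b'+b''e^{-\alpha z}$ for some $b',b''$, and
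$$
\varphi(z+1)-(1+e^{-\alpha})\varphi(z)+e^{-\alpha}\varphi(z-1)=\gamma(1-e^{-\alpha}).
$$

In both cases, $|\varphi|\ge|\alpha\gamma|/16$ at one of $z-1,z,z+1$, for every $z$. This inequality therefore holds on a subset of $[-1,2]$ of length at least one. Such a set has Gaussian measure at least $0.053$. Finally, $p(y+\tau\xi)\ge e^{-3}p(y)$ outside an event of probability $0.003$. ∎

### B.3 Proof of Theorem 1

Let $\|g_0\|_\infty\le1$, and let $W,U$ satisfy the hypothesis. Write $y=(g_0+f_W)(\omega)$, $u=f_U(\omega)$ and $b=\mathbb E\langle\nabla\ell(y),u\rangle$. Then $V(W,U)=\mathbb EZ^2$, and $\|(y,u,b)\|\le B$ for a deterministic $B=A^C$.

We apply Lemma 2 to two test functions that do not depend on $W,U,b$. We use it with a sufficiently large fixed power $A_1$ of $A$ in place of $A$. In particular, $\tau(B+1)\le1$, and the total failure probability is $2/A_1\le1/A$.

*Negative curvature.* Both losses are convex in the similarities. Hence
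$$
-\frac1A\ge\nabla^2\mathcal J(W)[U,U]\ge2\,\mathbb E\Big[\frac{\partial\ell}{\partial s_+}u_0^\top u_++\sum_j\frac{\partial\ell}{\partial s_j}u_0^\top u_j\Big].
$$
Each entry of $u$ has norm at most $C$. For the spectral loss, the partial derivatives are bounded by $CA^2$. For InfoNCE, they equal $-\sum_jp_j$ and $p_j$, and the negatives are exchangeable. In both cases, for a deterministic $\nu=A^{-C}\le1/6$,
$$
\mathbb E\big[p(y)\min\{1,\|u_0\|\}\big]\ge6\nu.\tag{6}
$$

*The embedding is rarely tiny.* Apply Lemma 2 to
$$
\Psi_1=2\nu-\min\big\{1,\big(2-\|y_1\|/(\nu\tau)\big)_+\big\}.
$$
Its Gaussian average is non-negative because $\mathbb P(\|y_1+\tau\xi\|\le2\nu\tau)\le2\nu$. Since $y_0$ and $y_1$ have the same law, we get $\mathbb P(\|y_0\|\le\nu\tau)\le2\nu+1/A_1\le3\nu$. Combining this with (6) gives
$$
\mathbb E\,\Omega\ge3\nu^2,\qquad\text{where }\ \Omega=p(y)\min\{1,\|y_0\|/\tau\}\min\{1,\|u_0\|\}.
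$$

*The variance.* Put $\chi=(\|(y,u,b)\|-B)_+$ and
$$
\Psi_2=\min\{1,\tau^{-3}|Z|+\chi\}-c_*(1-\chi)_+\,\Omega.
$$
This function is continuous and equals $1$ outside the ball of radius $B+1$. It is $A^C\tau^{-3}$-Lipschitz on that ball, and hence everywhere, with $C$ independent of the choice of $A_1$.

If $\|y_0\|>B+1$, its Gaussian average is $1$. Otherwise, by Lemma 3, the first term averages to at least $c\,\Omega$ and the subtracted term to at most $3c_*\Omega$. So Lemma 2 applies for a small constant $c_*$.

At the actual values we have $\chi=0$. Therefore
$$
\tau^{-3}\mathbb E|Z|\ge3c_*\nu^2-1/A_1\ge c_*\nu^2,
$$
and $V(W,U)\ge(c_*\nu^2\tau^3)^2\ge A^{-C}$. ∎

## C Escaping Saddle Points

### C.1 A General Result for SGD

**Lemma 4.** *Let $M\ge\beta\ge C$ and $\eta\le M^{-C}$. Put*
$$
\Lambda=\log(1/\eta),\qquad n=\lceil\beta^{14}\Lambda^4/\eta\rceil,\qquad\rho=2\beta\eta n.
$$
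*Let $\mathcal J$ be a $C^3$ function on a Hilbert space, and let $(W_t)$ be an adapted process with $W_0=0$. Write $\mathbb E_t$ for conditional expectation at time $t$. Assume the following.*

- *(H1) $\mathcal J(0)-\inf\mathcal J\le\beta$. Within distance one of $\{\mathcal J\le\mathcal J(0)+1\}$, the first three derivatives have operator norm at most $\beta$.*
- *(H2) If $\|W_t\|\le\rho$, then $W_{t+1}=W_t-\eta(\nabla\mathcal J(W_t)+\zeta_t+e_t)$, where $\mathbb E_t\zeta_t=0$, $\|\zeta_t\|\le M$ and $\|e_t\|\le\eta$.*
- *(H3) There is a deterministic function $V(W,U)$, defined for $\|W\|\le\rho$ and $\|U\|=1$ and $M$-Lipschitz in $W$, with $|\mathbb E_t\langle\zeta_t,U\rangle^2-V(W_t,U)|\le\eta$ if $\|W_t\|\le\rho$. Moreover, $V(W,U)\ge1/M$ whenever $\nabla^2\mathcal J(W)[U,U]\le-1/(2\beta)$.*

*Then (b), (c) and (d) of Theorem 2 hold with probability at least $1-1/\beta$.*

*Proof.* By the bound on $\eta$, every fixed polynomial in $M$ and $\Lambda$ that occurs below is at most $\eta^{-0.001}$.

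**Step 1: descent.** Let $t_*$ be the first time that $\mathcal J(W_t)>\mathcal J(0)+1$ or $\|W_t\|>\rho-1$. Consider the martingales
$$
\eta\sum\zeta_t,\qquad\eta\sum\langle\nabla\mathcal J(W_t),\zeta_t\rangle,\qquad\eta\sum\langle W_t,\zeta_t\rangle,
$$
stopped at $n\wedge t_*$. Their second moments are at most $\eta^{0.99}$. By Doob's inequality, the event $\mathcal A$ that all three stay below $\eta^{0.4}$ in norm has probability at least $1-\eta^{0.1}$.

On $\mathcal A$, Taylor's formula gives, for $s\le t\le n\wedge t_*$,
$$
\mathcal J(W_t)+\eta\sum_{s\le j<t}\|\nabla\mathcal J(W_j)\|^2\le\mathcal J(W_s)+3\eta^{0.4}.
$$
Also $\|W_t\|\le\beta\eta n+1\le\rho-1$. Thus $t_*>n$, property (b) holds, and
$$
\eta\sum_{t<n}\|\nabla\mathcal J(W_t)\|^2\le2\beta.\tag{7}
$$
Expanding $\|W_{t+1}\|^2$ and summing gives $0\le\|W_n\|^2\le-2\eta\sum_{t<n}\langle W_t,\nabla\mathcal J(W_t)\rangle+3\eta^{0.4}$. This proves (d).

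**Step 2: the escape claim.** For a small constant $c'$, put
$$
n_1=\lceil\beta\Lambda/\eta\rceil,\qquad n_2=100n_1,\qquad r=c'/(\beta^4\Lambda).
$$
Suppose $s<t_*$, and that the bottom of the spectrum of $H=\nabla^2\mathcal J(W_s)$ is $-\gamma\le-1/\beta$. We claim that, with conditional probability at least $c$,
$$
\eta\sum_{s\le t<s+n_2}\|\nabla\mathcal J(W_t)\|^2\ge\frac{r^2}{4\eta n_2}.\tag{8}
$$

Condition on the past and, until Step 5, relabel time $s$ as $0$. All hypotheses apply within distance $2r$ of the starting point. Let $\mathcal X$ be the event that the process leaves the ball of radius $r$ around it by time $n_2$. Let $\mathcal S$ be the event that
$$
\Big\|\eta\sum_{j<t}(\zeta_j+e_j)\Big\|\le\eta^{0.49}
$$
for all $t\le n_2$ up to and including the exit time. Doob's inequality gives $\mathbb P(\mathcal S^c)\le\eta^{0.01}$.

On $\mathcal X\cap\mathcal S$, the gradient steps have total length at least $r/2$, so Cauchy–Schwarz gives (8). It therefore suffices to prove $\mathbb P(\mathcal X\cap\mathcal S)\ge c$.

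This is immediate if $\mathcal S\setminus\mathcal X$ has probability zero. Otherwise, fix one realisation $(W_t',\zeta_t',e_t')$ in that event. It will serve as a deterministic reference path. Put $\Delta_t=W_t-W_t'$, and let $t_1$ be the first time that $\|\Delta_t\|>\eta^{0.4}$.

**Step 3: noise separates the paths.** We show that $\mathbb P(t_1\le n_1)\ge c$.

Let $H_t'=\nabla^2\mathcal J(W_t')$, so $\|H_t'-H\|_{\rm op}\le\beta r$. Let $\vartheta=1+\eta\gamma$. Choose a unit vector $u$ with $\|(H+\gamma)u\|\le\beta r$, and define backwards
$$
u_{n_1}=u,\qquad u_t=\vartheta^{-1}(I-\eta H_t')u_{t+1}.
$$
Since $0\preceq I-\eta H\preceq\vartheta I$,
$$
\|u_t-u\|\le(1+\eta\beta r)\|u_{t+1}-u\|+2\eta\beta r.
$$
Hence $\|u_t-u\|\le Cc'/\beta^2$ for all $t\le n_1$. For small $c'$, the unit vector $\hat u_{t+1}=u_{t+1}/\|u_{t+1}\|$ has curvature at most $-1/(2\beta)$ at $W_t'$. By (H3), $V(W_t',\hat u_{t+1})\ge1/M$.

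For $t<t_1$,
$$
\Delta_{t+1}=(I-\eta H_t')\Delta_t-\eta(\zeta_t-\zeta_t')+O(\beta\eta^{1.8}).
$$
Define
$$
X=\sum_{t<n_1\wedge t_1}\eta\vartheta^{-t-1}\langle u_{t+1},\zeta_t\rangle-\sum_{t<n_1}\eta\vartheta^{-t-1}\langle u_{t+1},\zeta_t'\rangle.
$$
On $\{t_1>n_1\}$, pair the recursion with $\vartheta^{-t-1}u_{t+1}$ and telescope. Using $\vartheta^{-n_1}\le\eta^{1/2}$, we get
$$
|X|\le\vartheta^{-n_1}\|\Delta_{n_1}\|+Cn_1\beta\eta^{1.8}\le\eta^{0.7}.\tag{9}
$$

On the other hand, $X$ is a martingale sum minus a constant. Put
$$
v_t=\eta^2\vartheta^{-2t-2}\|u_{t+1}\|^2\,V(W_t',\hat u_{t+1}),\qquad v=\sum_{t<n_1}v_t.
$$
Since $\gamma\le\beta$, the first $1/(\eta\beta)$ terms give $v\ge c\eta/(\beta M)\ge\eta^{1.01}$. For $t<t_1$, (H3) places the conditional variance of the $t$-th increment in $[v_t/2,2v_t]$. Each increment has modulus at most $2\eta M\le\sqrt v$.

Rosenthal's martingale inequality bounds the fourth moment by a constant times the expected squared predictable variation plus the sum of the fourth moments of the increments. It gives $\mathbb E(X-\mathbb EX)^4\le Cv^2$.

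If $\mathbb P(t_1\le n_1)>1/2$, we are done. Otherwise $\operatorname{Var}X\ge v/4$, so $\mathbb EX^4\le C(\mathbb EX^2)^2$. The Paley–Zygmund inequality yields $\mathbb P(X^2\ge v/8)\ge c$. By (9), this event forces $t_1\le n_1$.

**Step 4: separation continues.** We show that $\mathcal S\cap\{t_1\le n_1\}\subseteq\mathcal X$. Suppose that an outcome in the left-hand event stays in the ball until $n_2$. Remove the accumulated noise by setting
$$
z_t=\Delta_t+\eta\sum_{j<t}(\zeta_j+e_j-\zeta_j'-e_j').
$$
Then $\|z_t-\Delta_t\|\le2\eta^{0.49}$ and $z_{t+1}-z_t=-\eta(\nabla\mathcal J(W_t)-\nabla\mathcal J(W_t'))$. Whenever $\|z_t\|\ge\eta^{0.45}$, it follows that
$$
\|z_{t+1}-(I-\eta H)z_t\|\le2\eta\beta r\|z_t\|.
$$

Let $\mathcal R(z)=-\langle z,Hz\rangle/\|z\|^2$. Multiplication by $I-\eta H$ reweights the spectral measure of $z$ by a decreasing function, so it cannot decrease $\mathcal R$. At the times just described, therefore,
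$$
\mathcal R(z_{t+1})\ge\mathcal R(z_t)-C\eta\beta^2r,\qquad
\Big|\log\frac{\|z_{t+1}\|}{\|z_t\|}-\eta\mathcal R(z_t)\Big|\le C\eta\beta r.\tag{10}
$$
Choose $c'$ so that $C\beta r$ and $C\eta n_2\beta^2r$ are both at most $0.01/\beta$.

We have $z_0=0$, $\|z_{t_1}\|\ge\eta^{0.4}/2$ and $\|z_{t+1}-z_t\|\le2\eta\beta$. Consider the maximal interval ending at $t_1$ on which $\|z_t\|\ge\eta^{0.45}$. Along it, $\log\|z_t\|$ rises by at least $0.045\Lambda$ in at most $n_1$ steps. Some step has a rise of at least $0.04\eta/\beta$. At that step, (10) gives $\mathcal R(z_t)\ge0.03/\beta$.

From then until $n_2$, induction with (10) shows that $\mathcal R(z_t)\ge0.02/\beta$ and that $\log\|z_t\|$ rises by at least $0.01\eta/\beta$ per step. At least $99n_1$ steps remain. Hence $\|z_{n_2}\|\ge\eta^{0.45-0.99}>1$, which contradicts $\|z_{n_2}\|\le2r+2\eta^{0.49}$.

Steps 3 and 4 give $\mathbb P(\mathcal X\cap\mathcal S)\ge c-\eta^{0.01}$, proving the claim.

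**Step 5: counting.** Return to the original time indices. On $\mathcal A$, by (7), inequality (8) holds for at most $8\beta\eta n_2^2/r^2$ starting times $s\le n-n_2$. By the claim, the expected fraction of times $s<n$ with $s<t_*$ and $\nabla^2\mathcal J(W_s)\not\succeq-I/\beta$ is at most
$$
C\Big(\frac{\beta(\eta n_2)^2}{r^2\eta n}+\mathbb P(\mathcal A^c)+\frac{n_2}{n}\Big)\le C\beta^{-3}.
$$
On $\mathcal A$, the fraction of times with gradient norm above $1/\beta$ is at most $2\beta^3/(\eta n)$, again by (7). Markov's inequality proves (c). ∎

### C.2 Proof of Theorem 2

Choose $\sigma=c/(\beta^2h\sqrt d)$. Lemma 1 with $\delta=1/\beta$ then gives $\|g_0\|_\infty\le1/\beta$.

*Condition (H1).* For the spectral loss, write $S=\mathbb E\,f(x)f(x)^\top$. Then
$$
\mathcal L(f)=-2\sum_j\langle f_j,Tf_j\rangle+\|S\|^2\ge\|S-I\|^2-h.\tag{11}
$$
So $\mathcal L(f)\le3$ implies $\|f\|_{L^2}^2\le3h$. Since $\mathcal J(0)\le1$, on $\{\mathcal J\le\mathcal J(0)+1\}$ we have
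$$
\|g_0+f_W\|_{L^2}^2\le3h,\qquad\lambda\|W\|^2\le h+2.
$$
The loss (11) is a quartic polynomial on $L^2$, and $\lambda\|W\|\le\sqrt{h+2}$. Thus (H1) holds for $\beta\ge\mathrm{poly}(h)$, uniformly in $\lambda\in[0,1]$.

For InfoNCE, $\ell\ge0$ gives $\lambda\|W\|^2\le\log(q+1)+2$ on the same sublevel set. This bounds $\|g_0+f_W\|_\infty$, so (H1) holds for $\beta\ge\mathrm{poly}(q,1/\lambda)$.

*Conditions (H2) and (H3).* Take $n,\rho$ from Lemma 4, with $\eta$ chosen below. Condition on an initialisation satisfying Lemma 1 with $\epsilon_0=\eta^2$ and Theorem 1 with $A=\rho$. Put $W_t=\iota v_t$, where $v_t=\sigma(\theta_t-\theta_0)$. Then $W_{t+1}=W_t-\eta G_t$, with
$$
\langle G_t,U\rangle=\big\langle\nabla\ell(g^{v_t}(\omega_t)),(J_{v_t}\iota^*U)(\omega_t)\big\rangle+2\lambda\langle W_t,U\rangle.
$$

For $\|W_t\|\le\rho$ and $\|U\|=1$, all arguments are bounded by $\rho^C$. On this range, $(y,u)\mapsto\langle\nabla\ell(y),u\rangle$ is bounded by $\rho^C$ and is $\rho^C$-Lipschitz. Replace $g^{v_t}$ by $g_0+f_{W_t}$ and $J_{v_t}\iota^*U$ by $f_U$. By Lemma 1, this changes the conditional mean and variance by at most $\rho^C\eta^2$. After the replacement they equal $\langle\nabla\mathcal J(W_t),U\rangle$ and $V(W_t,U)$. The same bounds show that $V$ is $\rho^C$-Lipschitz in $W$.

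Together with Theorem 1, this gives (H2) and (H3) with $M=\rho^C$, provided $\eta\le M^{-C}$. Since $\rho\le4\beta^{15}\log^4(1/\eta)$, that requirement holds for $\eta=\beta^{-C_2}$ with a large constant $C_2$. The required width is then polynomial in $\beta$.

Lemma 1 gives (a), and Lemma 4 gives (b)–(d). Each of the three results used fails with probability at most $1/\beta$. ∎

## D Global Optimality

### D.1 The Spectral Landscape

Let $\mathsf A$ and $\mathsf B\succeq0$ be bounded self-adjoint operators on a Hilbert space. For an $h$-tuple $X$ of vectors, viewed as an operator from $\mathbb R^h$, put
$$
S_X=X^*\mathsf BX,\qquad\Phi(X)=-2\operatorname{Tr}(X^*\mathsf AX)+\|S_X\|^2.
$$
Direct differentiation gives $\nabla\Phi(X)=4(\mathsf BXS_X-\mathsf AX)$ and
$$
\nabla^2\Phi(X)[U,U]=-4\operatorname{Tr}(U^*\mathsf AU)+4\langle S_X,S_U\rangle+2\|X^*\mathsf BU+U^*\mathsf BX\|^2,
$$
$$
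\Phi(X)-\tfrac12\langle X,\nabla\Phi(X)\rangle=-\|S_X\|^2.\tag{12}
$$

**Lemma 5.** *Suppose that $Y^*\nabla\Phi(X)$, $X^*\nabla\Phi(Y)$ and $Y^*\nabla\Phi(Y)$ have norm at most $\epsilon_0$. Suppose also that $\nabla^2\Phi(X)[U,U]\ge-\epsilon_0$ for all $U=Ywe^\top$ with unit $w,e\in\mathbb R^h$. Then*
$$
\Phi(X)-\tfrac12\langle X,\nabla\Phi(X)\rangle\le\Phi(Y)+\sqrt h\,\epsilon_0+2\sqrt{\epsilon_0}\operatorname{Tr}S_Y.
$$

*Proof.* Rotate $X$ and $Y$ separately on the right so that $S_X=\operatorname{diag}(a_i)$ and $S_Y=\operatorname{diag}(b_i)$, both in decreasing order. Put $Q=Y^*\mathsf BX$. Then
$$
4(QS_X-S_YQ)=Y^*\nabla\Phi(X)-(X^*\nabla\Phi(Y))^\top,
$$
so $\sum_{i,l}Q_{il}^2(a_l-b_i)^2\le\epsilon_0^2/4$.

Suppose $\gamma=b_j-a_j>0$. The block of $Q$ with $i\le j\le l$ has norm at most $\epsilon_0/(2\gamma)$. By counting dimensions, choose a unit vector $w$ supported on $\{1,\dots,j\}$ with $(Q^\top w)_l=0$ for $l<j$. Then $\|Q^\top w\|\le\epsilon_0/(2\gamma)$.

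Take $U=Ywe_j^\top$ and use $4Y^*\mathsf AY=4S_Y^2-Y^*\nabla\Phi(Y)$. This gives
$$
-\epsilon_0\le-4\sum_{i\le j}w_i^2b_i(b_i-a_j)+\epsilon_0+8\|Q^\top w\|^2\le-4\gamma^2+\epsilon_0+\frac{2\epsilon_0^2}{\gamma^2}.
$$
Hence $\gamma^2\le\epsilon_0$. For every $j$, therefore, $a_j^2\ge b_j^2-2\sqrt{\epsilon_0}\,b_j$. Sum over $j$ and apply (12) to $X$ and $Y$. ∎

### D.2 Proofs of Theorems 3 and 4

Work on the event of Theorem 2. By (b) and Appendix C.2, all iterates satisfy $\|W_t\|\le B$. Here $B^2=(h+2)/\lambda$ for the spectral loss and $B^2=(\log(q+1)+2)/\lambda$ for InfoNCE.

Write $o_\beta$ for any quantity bounded by $\mathrm{poly}(h,q,1/\lambda)/\beta$. Since $\|g_0\|_\infty\le1/\beta$, the function $\mathcal J-\Phi_\lambda$ and its first two derivatives are $o_\beta$ on the ball of radius $B$. By (b) and (c), some iterate $X$ satisfies
$$
\|\nabla\Phi_\lambda(X)\|\le o_\beta,\qquad\nabla^2\Phi_\lambda(X)\succeq-o_\beta I,\qquad\Phi_\lambda(W_n)\le\Phi_\lambda(X)+o_\beta.\tag{13}
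$$
By (a), $\|\hat g-f_{W_n}\|_{L^2}\le2/\beta$ and $\mathcal L(\hat g)\le\Phi_\lambda(W_n)+o_\beta$. We take $W=W_n$. It remains to bound $\Phi_\lambda(X)$ and then choose $\beta\ge3/\delta$ polynomially large.

*Proof of Theorem 3.* The map $\Gamma:u\mapsto\langle u,\phi(\cdot)\rangle$ from $\mathcal H$ to $L^2(\mu)$ is compact. A minimising sequence for $\Phi_\lambda$ is bounded. It therefore has a weakly convergent subsequence, along which the embeddings converge in $L^2$. By lower semicontinuity of the norm, the limit is a minimiser. This proves that minimisers exist, and that the last assertion of the theorem follows from the first.

Let $Y$ be a minimiser, so that $\|Y\|\le B$ and $\nabla\Phi_\lambda(Y)=0$. Apply Lemma 5 with $\mathsf A=\Gamma^*T\Gamma-\lambda I/2$ and $\mathsf B=\Gamma^*\Gamma$. By (13), its hypotheses hold with $\epsilon_0=o_\beta$. Hence
$$
\Phi_\lambda(X)\le\Phi_\lambda(Y)+\mathrm{poly}(h,1/\lambda)/\sqrt\beta.\qquad∎
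$$

*Proof of Theorem 4.* The similarities are linear in $WW^*$. So $\Phi_\lambda(W)=\mathcal C(WW^*)$ for a convex function $\mathcal C$ on self-adjoint trace-class operators, which does not depend on the embedding dimension. Let $G$ be its derivative at $XX^*$. This is a bounded self-adjoint operator, and $\nabla\Phi_\lambda(X)=2GX$.

Choose a unit $e\in\mathbb R^h$ with $\|Xe\|^2\le B^2/h$. For unit $u\in\mathcal H$, the derivative of each similarity in direction $ue^\top$ has modulus at most $C\|Xe\|$. The Hessian of $\ell$ in the similarities is a variance under the softmax weights. Therefore
$$
-o_\beta\le\nabla^2\Phi_\lambda(X)[ue^\top,ue^\top]\le2\langle u,Gu\rangle+CB^2/h.
$$
Thus $G\succeq-(o_\beta+CB^2/h)I$.

In the infimum defining $\Phi_\lambda^\infty$, we may restrict to models $Y$ with $\Phi_\lambda(Y)\le\Phi_\lambda(0)$. These satisfy $\|Y\|\le B$. By convexity,
$$
\Phi_\lambda(X)-\Phi_\lambda(Y)\le\operatorname{Tr}(X^*GX)-\operatorname{Tr}(Y^*GY)\le o_\beta+CB^4/h.\qquad∎
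$$

## E Generalisation Error Bounds

### E.1 Proof of Theorem 5

Work on the event of Theorem 2 with $\lambda=0$. By (11), $\mathcal L$ has the form of Appendix D.1 on $L^2(\mu)$, with $\mathsf A=T$ and $\mathsf B=I$. Also $-h\le\mathcal L^*\le0$.

Let $Y=f_{\bar W}$ attain $a=\mathrm{app}(R)\le h$, with $\|\bar W\|\le R$. Put $X_t=g_0+f_{W_t}$. By (b) and (11), each of these embeddings has squared norm at most $3h$ and $\|S\|_{\rm op}\le C\sqrt h$. Their $L^2$ gradients thus have norm at most $Ch$. Within distance one of them, the Hessian has operator norm at most $Ch$.

A gradient step of size $c/h$ from $Y$ cannot decrease the loss by more than $a$. Hence $\|\nabla\mathcal L(Y)\|^2\le Cha$.

Suppose $W_t$ is $\beta$-stationary. Then $Y^*\nabla\mathcal L(X_t)=\bar W^*\nabla\mathcal J(W_t)$ has norm at most $R/\beta$. The curvature in direction $Ywe^\top=f_{\bar Wwe^\top}$ is at least $-R^2/\beta$. Lemma 5 applies with $\epsilon_0=Ch\sqrt a+R^2/\beta$. For $\beta\ge R^2$, it gives
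$$
\mathcal L(X_t)-\tfrac12\langle X_t,\nabla\mathcal L(X_t)\rangle\le\mathcal L^*+Ch^2a^{1/4}+ChR/\sqrt\beta.
$$
At the other times, (12) bounds the left side by $0\le\mathcal L^*+h$. At all times,
$$
\langle X_t,\nabla\mathcal L(X_t)\rangle=\langle W_t,\nabla\mathcal J(W_t)\rangle+\langle g_0,\nabla\mathcal L(X_t)\rangle\le\langle W_t,\nabla\mathcal J(W_t)\rangle+Ch/\beta.
$$
Average over $t<n$, using (c) and (d). Then pass to the last iterate by (b), and to the network by (a). We obtain
$$
\mathcal L(\hat g)\le\mathcal L^*+Ch^2a^{1/4}+ChR/\sqrt\beta.
$$
A polynomially large $\beta\ge3/\delta$ completes the proof. ∎

### E.2 Proof of Corollary 1

Let $X=\sum_j\hat g_j\otimes\hat g_j$ and $E=\sum_{j\le h}\alpha_j\psi_j\otimes\psi_j$. By von Neumann's trace inequality, $E$ minimises $\|X'\|^2-2\operatorname{Tr}(TX')$ over positive semidefinite operators $X'$ of rank at most $h$. Hence $\mathcal L^*=-\|E\|^2$, and
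$$
\mathcal L(\hat g)-\mathcal L^*=\|X-E\|^2-2\operatorname{Tr}((T-E)X).
$$

Put $\vartheta=\alpha_{h+1}/\alpha_h$. If $\vartheta>0$, the operator $E+(T-E)/\vartheta$ has the same leading $h$ eigenvalues as $T$. Applying the same minimality statement to it gives
$$
2\operatorname{Tr}((T-E)X)\le\vartheta\|X-E\|^2.
$$
This also holds when $\vartheta=0$. Thus $(1-\vartheta)\|X-E\|^2\le\mathcal E$, which is the first claim.

Let $P$ project onto the span of $\psi_1,\dots,\psi_h$, and let $E^\dagger$ be the pseudoinverse of $E$. The function $XE^\dagger F$ is linear in $\hat g$, and
$$
\|XE^\dagger F-PF\|\le\frac{\|X-E\|}{\alpha_h},\qquad
\|F-PF\|^2\le\frac{\langle F,(I-T)F\rangle}{1-\alpha_{h+1}}=\frac{\mathbb E(F(x)-F(x^+))^2}{2(1-\alpha_{h+1})}.
$$
The second claim follows from $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎
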